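\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\def\A{{\mathcal{A}}}
\def\K{{\mathcal{K}}}
\def\Y{{\mathcal{R}}}
\def\W{{\mathcal{W}}}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{assmp}{Assumption}[section]

\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Recursive Variational Problems with Integral Constraints and without Convexity: A Characterization of Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
When the discount rate is constant, Lyapunov's theorem yields optimal arcs under finitely many integral constraints without any convexity assumption. We determine the recursive integral functionals $\int_0^\infty L(x')F(\int_0^tf(x')ds)dt$, with velocities in a weakly compact subset of a separable Banach space, for which this remains true. It does so if and only if marginal impatience is decreasing and the slopes of the chords of the planar set $\{(f(z),L(z))\}$ form a Lebesgue null set. If prices take the place of the constraints, then only the slopes below $\max L/f$ are restricted. Neither criterion depends on the convex discount factor $F$. For countable velocity sets, we also show that finitely many agents with decreasing marginal impatience can replace any relaxed control by an ordinary control that harms none of them.
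\end{abstract}

\section{Introduction}
In the theory of time preference of \cite{ep87,eh83,uz68}, the rate at which an agent discounts the future depends on what the agent consumes. If $x'(t)$ is the flow chosen at time $t$, then a plan is evaluated by the recursive integral functional
\begin{equation}
\label{J}
J(x)=\int_0^\infty L(x'(t))F\left( \int_0^tf(x'(s))ds \right)dt
\end{equation}
where $L$ is the current cost, $f>0$ is the discount rate, and $F(r)=e^{-r}$ or a more general discount factor. Most of this literature follows \cite{uz68} in assuming \textit{increasing marginal impatience}: a better stationary plan carries a higher discount rate. That hypothesis is favored because it stabilizes the dynamics. For the opposite hypothesis, see \cite{da03}.

Optimal arcs for recursive functionals were obtained in \cite{ba93,bbs89,ca90} in finite dimensions, and by Sagara \cite{sa17} in separable Banach spaces with weakly compact velocity sets. These theorems require convexity with respect to the velocity, which is built into the Cesari property. The results of \cite{sa01,sa07} do without convexity, but impose bounds that make the set of admissible arcs norm compact in a Sobolev space. Neither approach covers an agent who may switch freely between having and not having an indivisible good.

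When $f$ is constant, such an agent poses no difficulty. By Lyapunov's theorem, an additive functional of the velocity attains its minimum under finitely many integral constraints, however nonconvex the integrands and the compact velocity sets are; see \cite{ap65,ne63}, see \cite{cc90} for an additional concave cost of the state, and see \cite{sa19} for constraints in Banach spaces. This suggests a question that does not seem to have been raised. \textit{For which recursive functionals is convexity superfluous in the same way, so that an optimal arc exists whatever the prices, the budget, and the menu of velocities may be?}

We answer this question completely for \eqref{J}, for every positive integrable $F$ with $F''>0$. The answer is read off from the planar set $S$ of the pairs $(f(z),L(z))$ and consists of two conditions (Proposition \ref{main1}). The first is that marginal impatience be decreasing, so the hypothesis that yields stability is the one that destroys existence. The second is that the slopes of the chords of $S$ form a set of Lebesgue measure zero. For instance, $\int_0^\infty x'^2e^{-x}dt$ with velocities in a compact set $U\subset (0,\infty)$ has the property in question exactly when $U+U$ is null. Thus, it has the property on some Cantor sets and lacks it on others. For problems with additive costs but no integral constraint we obtain a second exact criterion, in which only the slopes below $\max L/f$ count (Proposition \ref{main2}). In the same example with $U=[1,\lambda]$, it holds exactly when $\lambda\le 2$. Finally, for countable $U$ we prove a simultaneous version for several agents with different discount functions (Proposition \ref{main3}), and show that it fails for uncountable $U$.

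Two methods are available for nonconvex problems beyond the additive case, and neither gives these results. The extreme point method, developed in great generality in \cite{ba94}, rests on concavity in the relaxed control, whereas $J$ is not concave as soon as $S$ has three noncollinear points (Remark \ref{rem1}). The other method shows from the maximum principle that an optimal relaxed control is ordinary; see \cite{lo09,ra90}, and \cite{cdz26} for a recent condition of Palais--Smale type verified in a similar way. In our problem, however, every relaxed control satisfies the maximum principle for a suitable additive cost. We therefore combine Lindenstrauss's proof of Lyapunov's theorem \cite{li66} with the second variation. The tests we use are versions of the conditions of Kelley \cite{ke64}, Goh \cite{go66}, and Jacobson \cite{ja69} for singular controls, derived here for controls that chatter on an arbitrary measurable set. They force the slope of the chord in use to move at a positive speed, which cannot happen inside a null set.

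Section 2 collects the tools. Section 3 states and proves the two characterizations, and Section 4 treats several agents.

\section{Preliminaries}
\subsection{Relaxed Controls}
Put $\Omega=[0,\infty)$ and write $|A|$ for the Lebesgue measure of $A\subset \R$. Let $E$ be a separable Banach space, let $\xi_0\in E$, and let $U$ be a nonempty weakly compact subset of $E$. We always give $U$ the weak topology, for which it is compact and metrizable. The weak and norm Borel sets of $E$ agree, so a measurable function $u:\Omega\to U$ is locally Bochner integrable. The formula $x(t)=\xi_0+\int_0^tu(s)ds$ identifies such functions with the arcs $x\in W^{1,1}_{\mathrm{loc}}(\Omega,E)$ that start at $\xi_0$ and have their velocities in $U$.

Let $\Gamma:\Omega\twoheadrightarrow U$ be a measurable multifunction with nonempty closed values. A \textit{relaxed control} is a measurable family $\nu=\{\nu_t\}_{t\in \Omega}$ of Borel probability measures on $U$ with $\nu_t(\Gamma(t))=1$ a.e. Families that agree a.e.\ are identified, and the set of relaxed controls is denoted by $\Y(\Gamma)$. We call $\nu$ \textit{ordinary} if $\nu_t=\delta_{u(t)}$ a.e.\ for a measurable selector $u$ of $\Gamma$, and then write $u$ in place of $\nu$. For a function $\varphi$ on $\Omega\times U$ or on $U$, put
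$$
\varphi_\nu(t)=\int_U\varphi(t,z)\nu_t(dz), \qquad I_\varphi(\nu)=\int_\Omega\varphi_\nu(t)dt
$$
whenever the integrals exist. The same notation is used for families of signed measures. The space $L^1(\Omega,C(U))$ consists of the integrably bounded Carath\'eodory functions, and $\Y(\Gamma)$ carries the coarsest topology for which $I_\varphi$ is continuous for every $\varphi$ in this space.

\begin{thm}[{Warga \cite[Chapter IV]{wa72}}]
\label{warga}
$\Y(\Gamma)$ is nonempty, convex, compact, and metrizable.
\end{thm}

\noindent
The substitution $s=e^{-t}$ reduces our setting to that of a compact time interval, which is treated in \cite{wa72}.

\begin{lem}
\label{mid}
Every nonempty closed set $\K\subset \Y(\Gamma)$ has a point that is not the midpoint of two distinct points of $\K$.
\end{lem}

\begin{proof}
Let $\{\varphi_k\}_{k\in \N}$ be dense in the unit ball of $L^1(\Omega,C(U))$. The function $\sum_k2^{-k}I_{\varphi_k}^2$ is continuous and strictly convex on $\Y(\Gamma)$. Take a maximizer on $\K$.
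\end{proof}

A \textit{variation} at $\nu\in \Y(\Gamma)$ is a family of signed measures $\sigma_t=\psi(t,\cdot)\nu_t$, where $\psi$ is bounded and measurable, vanishes for large $t$, and satisfies $\psi_\nu=0$. The variations at $\nu$ form a vector space, and $\nu+\varepsilon\sigma\in \Y(\Gamma)$ whenever $|\varepsilon|$ is small.

\subsection{Monotone Functions and Null Sets}
For a bounded measurable set $A\subset \Omega$, let $\W(A)$ be the space of Lipschitz functions $\rho:\Omega\to \R$ with bounded support such that $\rho(0)=0$ and $\rho'=0$ a.e.\ outside $A$. Such a function vanishes outside every interval containing $A$.

\begin{lem}
\label{mono}
Let $|A|>0$ and let $\kappa:A\to \R$ be bounded and measurable. If $\int_A\kappa\rho\rho'dt\ge 0$ for every $\rho\in \W(A)$, then $\kappa$ agrees a.e.\ on $A$ with a nonincreasing function $\tilde{\kappa}:\Omega\to \R$.
\end{lem}

\begin{proof}
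Write $B_s=A\cap [s-\eta,s+\eta]$. Let $A_0$ be the set of density points $s\in A$ such that $|B_s|^{-1}\int_{B_s}|\kappa-\kappa(s)|\to 0$ as $\eta\downarrow 0$. Then $|A\setminus A_0|=0$. Given $s<t$ in $A_0$ and a small $\eta$, define $\rho\in \W(A)$ by $\rho'=1_{B_s}/|B_s|-1_{B_t}/|B_t|$. Then $2\rho\rho'$ is a probability density on $B_s$ bounded by $2/|B_s|$, and $-2\rho\rho'$ is a probability density on $B_t$ bounded by $2/|B_t|$. Letting $\eta\downarrow 0$ gives $\kappa(s)-\kappa(t)\ge 0$. A bounded nonincreasing function on $A_0$ extends to one on $\Omega$.
\end{proof}

The next lemma is classical; see \cite{sv69}.

\begin{lem}
\label{null}
If $\varphi:\Omega\to \R$ has a finite nonzero derivative at every point of a set $B$ and $\varphi(B)$ is null, then $B$ is null.
\end{lem}

\begin{proof}
$B$ is the union over $k\in \N$ of the sets $B_k$ of those $t\in B$ for which $|\varphi(s)-\varphi(t)|\ge |s-t|/k$ whenever $|s-t|\le 1/k$. On the intersection of $B_k$ with an interval of length $1/k$, the function $\varphi$ has a Lipschitz inverse, and this inverse preserves null sets.
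\end{proof}

\section{Existence of Optimal Arcs}
\subsection{Assumptions}
With $J$ as in \eqref{J}, we consider the problem
\begin{equation}
\label{P}
\begin{aligned}
& \min_{x\in W^{1,1}_{\mathrm{loc}}(\Omega,E)}\ J(x)+\int_\Omega\left[ g(t,x(t))+h_0(t,x'(t)) \right]dt \\
& \quad x'(t)\in \Gamma(t) \text{ a.e.\ $t\in \Omega$},\quad x(0)=\xi_0,\quad \int_\Omega h(t,x'(t))dt\in C.
\end{aligned}
\tag{P}
\end{equation}
The arcs satisfying the constraints are \textit{admissible} and form the set $\A$, and the minimizers are \textit{optimal arcs}. We keep the \textit{preference} $\{L,f,F\}$ on $U$ fixed and let the \textit{environment} $\{\Gamma,g,h_0,h,C\}$ vary. These two terms always include the following hypotheses.

\begin{assmp}[preference]
\label{pref}
\begin{enumerate}[\rm (i)]
\item $L,f:U\to \R$ are continuous and $f>0$.
\item $F:[0,\infty)\to (0,\infty)$ is integrable and of class $C^2$ with $F''>0$.
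\end{enumerate}
\end{assmp}

\begin{assmp}[environment]
\label{env}
\begin{enumerate}[\rm (i)]
\item $\Gamma:\Omega\twoheadrightarrow U$ is measurable with nonempty closed values.
\item $h_0$ and the components of $h=(h_1,\dots,h_m)$ belong to $L^1(\Omega,C(U))$, and $C\subset \R^m$ is closed. The case $m=0$ means that there is no integral constraint.
\item $g:\Omega\times E\to \R$ is measurable. On the set $\xi_0+t\,\overline{\mathrm{co}}\,U$, the function $g(t,\cdot)$ is concave and weakly lower semicontinuous and $|g(t,\cdot)|\le \gamma(t)$, where $\gamma\in L^1(\Omega)$.
\item $\A\ne \emptyset$.
\end{enumerate}
\end{assmp}

Assumption \ref{pref}(ii) implies that $F'<0$ and that $F$ and $|F'|$ are decreasing and integrable. It covers $e^{-r}$ and the hyperbolic factors $(1+r)^{-k}$ with $k>1$. No convexity is required of $U$, $\Gamma$, $L$, $f$, $h_0$, $h$, or $C$. On the other hand, $L$, $f$, and $\Gamma$ do not depend on the state, as they may in \cite{sa17}, and the preference is stationary. Some restriction on the state dependence is unavoidable even for constant $f$, as is shown by minimizing $\int_\Omega e^{-t}x^2dt$ subject to $x'=\pm 1$ and $x(0)=0$.

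Define
$$
v(z)=\frac{L(z)}{f(z)}, \qquad \bar{v}=\max_{z\in U}v(z).
$$
Keeping the velocity $z$ forever costs $v(z)\int_0^\infty F(r)dr$, so $v$ ranks the stationary plans and $\bar{v}$ corresponds to the worst of them. We say that \textit{marginal impatience is decreasing} if for all $a,b\in U$:
\begin{equation}
\label{D}
f(a)<f(b) \quad\Longrightarrow\quad v(a)<v(b) \ \text{ or }\ v(a)=v(b)=\bar{v}. \tag{D}
\end{equation}
Thus, a higher discount rate goes with a worse stationary plan, and ties are permitted only among the worst plans.

A \textit{chord} is a pair $(a,b)\in U\times U$ with $f(a)<f(b)$. Its \textit{slope} $\alpha$ and \textit{intercept} $\beta$ are determined by the requirement that $L=\alpha f+\beta$ on $\{a,b\}$. The set of slopes
$$
\Sigma=\left\{ \left. \frac{L(b)-L(a)}{f(b)-f(a)}\ \right|\ a,b\in U,\ f(a)<f(b) \right\}
$$
is $\sigma$-compact, and hence measurable.

The recursive functional extends to $\Y(\Gamma)$ by
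$$
J(\nu)=\int_\Omega L_\nu(t)F(R_\nu(t))dt, \qquad R_\nu(t)=\int_0^tf_\nu(s)ds.
$$
We say that $J$ has the \textit{Lyapunov property} if for all $\Gamma$ and $h$ as in Assumption \ref{env}(i) and (ii) and every $\mu\in \Y(\Gamma)$, there is an ordinary control $u\in \Y(\Gamma)$ with $I_h(u)=I_h(\mu)$ and $J(u)\le J(\mu)$.

\subsection{Two Characterizations}
Our main results for a single agent are the following. They are proved in Subsections \ref{suff} and \ref{nec}.

\begin{prop}
\label{main1}
Under Assumption \ref{pref}, the following conditions are equivalent.
\begin{enumerate}[\rm (i)]
\item \eqref{P} has an optimal arc in every environment.
\item \eqref{P} has an optimal arc in every environment with $g=h_0=0$ whose only integral constraint is a budget constraint $\int_\Omega\langle p(t),x'(t) \rangle dt\le w$, where $p\in L^1(\Omega,E^*)$ and $w\in \R$.
\item $J$ has the Lyapunov property.
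\item \eqref{D} holds and $|\Sigma|=0$.
\end{enumerate}
\end{prop}

\begin{prop}
\label{main2}
Under Assumption \ref{pref}, the following conditions are equivalent.
\begin{enumerate}[\rm (i)]
\item \eqref{P} has an optimal arc in every environment with $m=0$.
\item \eqref{P} has an optimal arc in every environment with $m=0$, $g=0$, and $h_0(t,z)=\langle p(t),z \rangle$, where $p\in L^1(\Omega,E^*)$.
\item \eqref{D} holds and $|\Sigma\cap (-\infty,\bar{v})|=0$.
\end{enumerate}
\end{prop}

If $f$ is constant, then there are no chords, and we recover the additive theory for compact velocity sets.

It is useful to restate \eqref{D} in terms of chords. On a chord $(a,b)$ we have $v=\alpha+\beta/f$, so $v(a)-v(b)$ has the sign of $\beta$. Hence, \eqref{D} says that
\begin{equation}
\label{D2}
\text{every chord satisfies $\beta<0$ or $(\alpha,\beta)=(\bar{v},0)$}.
\end{equation}
Since $\alpha+\beta/f\le \bar{v}$ on $\{a,b\}$, a chord violating \eqref{D2} has $\beta\ge 0$ and $\alpha<\bar{v}$.

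\begin{cor}
\label{cor}
Let $S=\{(f(z),L(z))\mid z\in U\}$.
\begin{enumerate}[\rm (i)]
\item If $S$ is countable or has upper box dimension less than $1/2$, then the conditions in both propositions are equivalent to \eqref{D}.
\item Let $U$ be connected and $f$ be nonconstant. The conditions in Proposition \ref{main1} hold if and only if $L=\alpha f+\beta$ on $U$ with constants $\alpha\in \R$ and $\beta\le 0$. Those in Proposition \ref{main2} hold if and only if $L$ has this form or $\Sigma\subset [\bar{v},\infty)$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) $\Sigma$ is a locally Lipschitz image of a subset of $S\times S$, and $S\times S$ has Hausdorff dimension less than one. Hence, $|\Sigma|=0$.

(ii) Suppose that \eqref{D} holds. Then the value of $f+v$ determines both $f$ and $v$. Therefore, the compact connected set $S$ is an arc parametrized by $f+v$, along which $f$ is nondecreasing. The directions from earlier to later points of this arc form a connected subset of the closed right half circle. It follows that $\Sigma$ is an interval, which reduces to a point exactly when $S$ lies on a line. This and \eqref{D2} prove the necessity of the stated conditions. Conversely, each of them implies \eqref{D2} and the relevant condition on $\Sigma$.
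\end{proof}

\begin{exmp}
Let $E=\R$, $\xi_0=0$, $U=\Gamma(t)=\{0,1\}$, $L=1$, $f(z)=1+z$, and $F(r)=e^{-r}$. This is a consumer of the type in \cite{eh83} who faces an indivisible good, and \eqref{D} fails. Under the budget constraint $\int_\Omega e^{-3t/2}x'dt\le 1/3$, we have
$$
J(x)=\int_\Omega e^{-t-x(t)}dt>\int_\Omega e^{-3t/2}\left( 1-x(t)+\frac{t}{2} \right)dt\ge \frac{2}{3}
$$
where the first inequality is strict because $x(t)=t/2$ is not admissible. Alternating rapidly between $0$ and $1$, starting with $0$, approaches the value $2/3$. Thus, nonexistence occurs even with a constant menu and a constant interest rate.
\end{exmp}

\begin{exmp}
Let $E=\R$, $\xi_0=0$, $U\subset (0,\infty)$, $L(z)=z^2$, $f(z)=z$, and $F(r)=e^{-r}$, so that $J(x)=\int_\Omega x'^2e^{-x}dt$. Here $v(z)=z$, so \eqref{D} holds, and $\Sigma=\{a+b\mid a,b\in U,\,a<b\}$. If $\Sigma$ is null, then so is $U$, and hence so is $U+U=\Sigma\cup 2U$. Therefore, $J$ has the Lyapunov property if and only if $|U+U|=0$. Let $K_3$ and $K_4$ be the Cantor sets obtained from $[1,2]$ by repeatedly removing middle thirds and middle halves, respectively. The property fails on $K_3$ because $K_3+K_3=[2,4]$. It holds on $K_4$ because $K_4+K_4$ is covered by $3^k$ intervals of length $2\cdot 4^{-k}$ for each $k$. For $U=[1,\lambda]$ with $\lambda>1$, we have $\Sigma=(2,2\lambda)$ and $\bar{v}=\lambda$. The conditions in Proposition \ref{main1} then fail, while those in Proposition \ref{main2} hold if and only if $\lambda\le 2$.
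\end{exmp}

\subsection{Sufficiency}
\label{suff}
For every relaxed control we have $\int_\Omega f_\nu F(R_\nu)dt=\int_0^\infty F(r)dr$. Replacing $L$ by $L-\bar{v}f$ therefore changes $J$ by a constant and translates $v$ and $\Sigma$ by $-\bar{v}$. In all the remaining proofs we use this to normalize
\begin{equation}
\label{norm}
\bar{v}=0, \quad\text{that is,}\quad \max_{z\in U}L(z)=0.
\end{equation}

Note that $R_\nu(t)\ge t\min f$. If $\nu^k\to \nu$, then $F(R_{\nu^k})\to F(R_\nu)$ in $L^1(\Omega)$ by dominated convergence, and $L_{\nu^k}\to L_\nu$ weakly$^*$ in $L^\infty(\Omega)$. Hence, $J$ is continuous on $\Y(\Gamma)$. The point $x_\nu(t)=\xi_0+\int_0^t\int_Uz\,\nu_s(dz)ds$ lies in $\xi_0+t\,\overline{\mathrm{co}}\,U$ and is an affine, weakly continuous function of $\nu$. By Fatou's lemma, the remaining part of the objective,
\begin{equation}
\label{Phi}
\Phi(\nu)=\int_\Omega g(t,x_\nu(t))dt+I_{h_0}(\nu),
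\end{equation}
is lower semicontinuous on $\Y(\Gamma)$, and it is concave.

Let $\sigma$ be a variation at $\nu$. Then
$$
J(\nu+\varepsilon\sigma)=\int_\Omega(L_\nu+\varepsilon L_\sigma)F(R_\nu+\varepsilon R_\sigma)dt.
$$
The derivative of the integrand in $\varepsilon$ is dominated by a multiple of $(F+|F'|)(t\min f)$. Thus, the derivative $DJ(\nu)\sigma$ at $\varepsilon=0$ exists and is linear in $\sigma$. We call $\sigma$ \textit{concave} for $J$ if $\varepsilon\mapsto J(\nu+\varepsilon\sigma)$ is concave near $0$. The second derivative of the integrand is
$$
2L_\sigma R_\sigma F'(R_{\nu+\varepsilon\sigma})+L_{\nu+\varepsilon\sigma}R_\sigma^2F''(R_{\nu+\varepsilon\sigma}).
$$
Since $F'<0<F''$ and $L\le 0$, we obtain the following.
\begin{enumerate}[(a)]
\item If $L_\sigma R_\sigma\ge 0$ a.e., then $\sigma$ is concave.
\item If $R_\sigma$ has bounded support, then $\varepsilon\mapsto J(\nu+\varepsilon\sigma)$ is of class $C^2$ near $0$, and its second derivative at $0$ is
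\begin{equation}
\label{Q}
Q(\sigma)=\int_\Omega\left[ 2L_\sigma R_\sigma F'(R_\nu)+L_\nu R_\sigma^2F''(R_\nu) \right]dt.
\end{equation}
In particular, $\sigma$ is concave if $Q(\sigma)<0$.
\item If $\sigma^k$ and $R_{\sigma^k}$ vanish outside $T_k$, where the $T_k$ are disjoint bounded intervals, then $Q(\sum_kc_k\sigma^k)=\sum_kc_k^2Q(\sigma^k)$ for every finite linear combination.
\end{enumerate}

The first lemma adapts the argument of \cite{li66}. It is stated for several functionals with a view to Section 4.

\begin{lem}
\label{pure}
Let $J_1,\dots,J_n$ be given by preferences on $U$. Suppose that at each nonordinary $\nu\in \Y(\Gamma)$ there is an infinite-dimensional vector space of variations that are concave for every $J_i$. Let $\Phi:\Y(\Gamma)\to \R$ be concave and lower semicontinuous. Then for every $h$ and every $\mu\in \Y(\Gamma)$, the set
$$
\left\{ \nu\in \Y(\Gamma)\mid I_h(\nu)=I_h(\mu),\ J_i(\nu)\le J_i(\mu) \text{ for $i=1,\dots,n$} \right\}
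$$
contains an ordinary control $u$ with $\Phi(u)\le \Phi(\mu)$.
\end{lem}

\begin{proof}
The displayed set is compact and contains $\mu$. Let $\K$ be the closed set of minimizers of $\Phi$ on it, and choose $\nu\in \K$ as in Lemma \ref{mid}. Suppose that $\nu$ is not ordinary. The given space then contains some $\sigma\ne 0$ satisfying the $m+n$ linear equations $I_h(\sigma)=0$ and $DJ_i(\nu)\sigma=0$. By concavity, $J_i(\nu\pm\varepsilon\sigma)\le J_i(\nu)$ for small $\varepsilon>0$, so $\nu\pm\varepsilon\sigma$ belong to the displayed set. Since $\Phi$ is concave, both belong to $\K$. This contradicts the choice of $\nu$.
\end{proof}

\begin{lem}
\label{alt}
Let $\theta$ be a variation at $\nu$ such that $f_\theta=1$ on a bounded set $A$ of positive measure, and put
$$
\kappa(t)=L_\theta(t)F'(R_\nu(t))-\int_0^tL_\nu F''(R_\nu)ds.
$$
Then either there is an infinite-dimensional vector space of concave variations at $\nu$, or $\kappa$ agrees with a nonincreasing function $\tilde{\kappa}:\Omega\to \R$ on a set $A'\subset A$ of positive measure.
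\end{lem}

\begin{proof}
For $\rho\in \W(A)$, the variation $\sigma=\rho'\theta$ has $R_\sigma=\rho$ and $L_\sigma=\rho'L_\theta$. Integrating the second term of \eqref{Q} by parts yields
\begin{equation}
\label{Qk}
Q(\rho'\theta)=2\int_A\kappa\rho\rho'dt.
\end{equation}
Choose disjoint bounded intervals $T_k$, $k\in \N$, with $|A\cap T_k|>0$. If for every $k$ there is $\rho_k\in \W(A\cap T_k)$ with $Q(\rho_k'\theta)<0$, then the variations $\rho_k'\theta$ span the required space by (b) and (c). Otherwise, Lemma \ref{mono} applies to some $A\cap T_k$.
\end{proof}

The next lemma is the heart of the argument.

\begin{lem}
\label{key}
Suppose that \eqref{D} holds and that $\nu\in \Y(\Gamma)$ is not ordinary.
\begin{enumerate}[\rm (i)]
\item If $|\Sigma|=0$, then there is an infinite-dimensional vector space of concave variations at $\nu$.
\item If $|\Sigma\cap (-\infty,0)|=0$, then there is a nonzero concave variation at $\nu$.
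\end{enumerate}
\end{lem}

\begin{proof}
Countably many continuous functions separate the points of $U$. Hence, there are $\varphi\in C(U)$ and a bounded set $A$ of positive measure such that $\varphi$ has positive variance under $\nu_t$ for every $t\in A$. Let $V(t)$ be the $2\times 2$ covariance matrix of $(f,L)$ under $\nu_t$. After shrinking $A$ to a subset of positive measure, we may assume that one of the following three cases holds throughout $A$, for some $\eta>0$. Functions in $L^\infty(A)$ are extended by zero.

\textit{Case 1: $V_{11}=0$.} The variations $\sigma_t=\omega(t)(\varphi-\varphi_\nu(t))\nu_t$ with $\omega\in L^\infty(A)$ form an infinite-dimensional space. They satisfy $f_\sigma=0$, and are therefore concave by (a).

\textit{Case 2: $\det V\ge \eta$.} For any $\alpha\in L^\infty(A)$, the variation $\theta$ with density
$$
\psi(t,z)=\big( f(z)-f_\nu(t),\ L(z)-L_\nu(t) \big)V(t)^{-1}\begin{pmatrix} 1 \\ \alpha(t) \end{pmatrix}
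$$
for $t\in A$, and zero elsewhere, satisfies $f_\theta=1$ and $L_\theta=\alpha$ on $A$. Since $F'(R_\nu)$ is bounded away from zero on $A$, we can choose $\alpha$ so that $\kappa(t)=t$ on $A$. The second alternative in Lemma \ref{alt} is then impossible, so the first holds.

\textit{Case 3: $V_{11}\ge \eta$ and $\det V=0$.} Put $\alpha=V_{12}/V_{11}$ and $\beta=L_\nu-\alpha f_\nu$ on $A$. On the support of $\nu_t$, the function $f$ is nonconstant and $L=\alpha(t)f+\beta(t)$. Thus, $\alpha(t)$ and $\beta(t)$ are the slope and the intercept of a chord. Let $\theta_t=V_{11}(t)^{-1}(f-f_\nu(t))\nu_t$ for $t\in A$, and $\theta_t=0$ elsewhere. Then $f_\theta=1$ and $L_\theta=\alpha$ on $A$. Shrinking $A$ again, we may assume that $\alpha=0$ throughout $A$, or $\alpha>0$ throughout $A$, or $\alpha<0$ throughout $A$.

If $\alpha=0$, then $\omega\theta$ is concave for every $\omega\in L^\infty(A)$ by (a), which proves both assertions. If $\alpha>0$, then $\theta$ is concave by (a), which proves (ii). It remains to prove (i) when $\alpha\ne 0$ and (ii) when $\alpha<0$. In both situations $\alpha(A)$ is a null set by hypothesis, and $\beta<0$ on $A$ by \eqref{D2}. Suppose that the second alternative in Lemma \ref{alt} holds, and define $\tilde{\alpha}:\Omega\to \R$ by
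$$
\tilde{\alpha}(t)F'(R_\nu(t))=\tilde{\kappa}(t)+\int_0^tL_\nu F''(R_\nu)ds.
$$
Then $\tilde{\alpha}=\alpha$ on $A'$. Moreover, $\tilde{\alpha}$ is differentiable a.e.\ because $\tilde{\kappa}$ is monotone. At almost every point of $A'$, differentiation gives
$$
\tilde{\alpha}'F'(R_\nu)=\tilde{\kappa}'+(L_\nu-\alpha f_\nu)F''(R_\nu)=\tilde{\kappa}'+\beta F''(R_\nu)<0.
$$
Since $\tilde{\alpha}(A')\subset \alpha(A)$ is null, Lemma \ref{null} yields $|A'|=0$, a contradiction. Therefore, the first alternative holds.
\end{proof}

\begin{proof}[Proof of sufficiency in Propositions \ref{main1} and \ref{main2}]
Assume condition (iv) of Proposition \ref{main1}. Lemma \ref{key}(i) allows us to use Lemma \ref{pure} with $n=1$, and the choice $\Phi=0$ gives (iii). Given an environment, let $\Phi$ be as in \eqref{Phi}. By Theorem \ref{warga}, $J+\Phi$ has a minimizer $\mu$ on the nonempty closed set $\{\nu\in \Y(\Gamma)\mid I_h(\nu)\in C\}$. The ordinary control provided by Lemma \ref{pure} is then the derivative of an optimal arc. This proves (i), of which (ii) is a special case.

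Assume condition (iii) of Proposition \ref{main2} and let $m=0$. Let $\K$ be the set of minimizers of $J+\Phi$ on $\Y(\Gamma)$, and choose $\nu\in \K$ as in Lemma \ref{mid}. If $\nu$ were not ordinary, then by Lemma \ref{key}(ii), $J+\Phi$ would be concave on a nondegenerate segment centered at $\nu$. That segment would lie in $\K$, contrary to the choice of $\nu$. This proves (i), and hence (ii).
\end{proof}

\begin{rem}
\label{rem1}
The monotonicity of $\kappa$ plays the role of Kelley's condition, Case 2 that of Goh's condition, and the exclusion of $\alpha>0$ that of Jacobson's condition. The last of these supplies only one concave direction, which a single integral constraint can block. This explains the gap between the two criteria. Note also that choosing $\kappa(t)=-t$ in Case 2 gives $Q(\rho'\theta)=\int_\Omega\rho^2dt$ in \eqref{Qk}. Thus, $J$ is not concave on the relaxed controls for $\Gamma\equiv U$ when $S$ has three noncollinear points.
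\end{rem}

\subsection{Necessity}
\label{nec}
For $p\in L^1(\Omega,E^*)$, denote the expenditure by $P(\nu)=\int_\Omega\int_U\langle p(t),z \rangle\nu_t(dz)dt$.

\begin{lem}
\label{counter}
If \eqref{D} fails or $|\Sigma|>0$, then there are $\Gamma$, $p$, and $\bar{\nu}\in \Y(\Gamma)$ with the following properties.
\begin{enumerate}[\rm (i)]
\item There are ordinary controls $u_k\in \Y(\Gamma)$ such that $P(u_k)\le P(\bar{\nu})$, $P(u_k)\to P(\bar{\nu})$, and $J(u_k)\to J(\bar{\nu})$.
\item $J(u)>J(\bar{\nu})$ for every ordinary $u\in \Y(\Gamma)$ with $P(u)\le P(\bar{\nu})$.
\end{enumerate}
If \eqref{D} fails or $|\Sigma\cap (-\infty,0)|>0$, then {\rm (ii)} can be strengthened to:
\begin{enumerate}
\item[\rm (iii)] $J(u)+P(u)>J(\bar{\nu})+P(\bar{\nu})$ for every ordinary $u\in \Y(\Gamma)$.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{Step 1: a common construction.} Suppose that we are given $\tau\in (0,1]$, a compact set $A\subset [0,\tau]$ of positive measure, a function $\alpha(t)=\alpha_0+Mt$, and a measurable family of chords $(a(t),b(t))$, $t\in A$, with slope $\alpha(t)$. Suppose also that $\langle x^*,b(t)-a(t) \rangle\ge \eta$ on $A$ for some $x^*\in E^*$ and $\eta>0$. These data are chosen in Steps 2 and 3. By \eqref{norm}, there is $c\in U$ with $L(c)=0$. Let
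$$
\Gamma(t)=\{a(t),b(t)\} \text{ for $t\in A$}, \qquad \Gamma(t)=\{c\} \text{ for $t\in \Omega\setminus A$}.
$$
Let $\bar{\nu}_t$ be the uniform distribution on $\Gamma(t)$ and put $\bar{R}=R_{\bar{\nu}}$. For $t\in [0,\tau]$, the function $L-\alpha(t)f$ takes a single value $\beta(t)$ on $\Gamma(t)$. With $G(r)=\int_0^rF(s)ds$ and $\Psi(t,r)=\beta(t)F(r)-MG(r)$, integration by parts gives
\begin{equation}
\label{rep}
J(\nu)=\int_0^\tau(\alpha R_\nu'+\beta)F(R_\nu)dt=\int_0^\tau\Psi(t,R_\nu(t))dt+\alpha(\tau)G(R_\nu(\tau))
\end{equation}
for every $\nu\in \Y(\Gamma)$. Write $\rho=R_\nu-\bar{R}$. The linearization of \eqref{rep} at $\bar{R}$ is
\begin{equation}
\label{ell}
\ell(\rho)=\int_0^\tau\Psi_r(t,\bar{R}(t))\rho(t)dt+\alpha(\tau)F(\bar{R}(\tau))\rho(\tau)=\int_Aq\rho'dt
\end{equation}
where $q(t)=\int_t^\tau\Psi_r(s,\bar{R}(s))ds+\alpha(\tau)F(\bar{R}(\tau))$. Put $e(t)=f(b(t))-f(a(t))>0$ on $A$ and
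$$
p(t)=-\frac{q(t)e(t)}{\langle x^*,b(t)-a(t) \rangle}\,x^* \text{ for $t\in A$}, \qquad p(t)=0 \text{ for $t\in \Omega\setminus A$}.
$$
On $A$, every $\nu\in \Y(\Gamma)$ has the form $\nu_t=\bar{\nu}_t+\omega(t)(\delta_{b(t)}-\delta_{a(t)})$, and then $\rho'=\omega e$. Consequently,
\begin{equation}
\label{price}
P(\nu)-P(\bar{\nu})=-\ell(\rho).
\end{equation}
For an ordinary control we have $|\omega|=1/2$ on $A$, so $\rho$ does not vanish identically on $[0,\tau]$.

Divide $A$ into $2k$ consecutive pieces on which $e$ has the same integral, and use $a$ and $b$ on them alternately. The resulting functions $\rho$ tend to zero uniformly as $k\to \infty$. Interchanging $a$ and $b$ changes $\rho$ into $-\rho$, so we can arrange that $\ell(\rho)\ge 0$. By \eqref{rep} and \eqref{price}, this proves (i).

\textit{Step 2: \eqref{D} fails.} There is a chord $(a,b)$ with slope $\alpha_0<0$ and nonnegative intercept. Take $\tau=1$ and $M=0$, let $A\subset [0,1]$ be a nowhere dense compact set of positive measure, and use the chord $(a,b)$ throughout $A$, with any $x^*$ such that $\langle x^*,b-a \rangle>0$. Then $\beta(t)\ge 0$ on $A$, and $\beta(t)=-\alpha_0f(c)>0$ on $[0,1]\setminus A$. Thus, $\Psi(t,\cdot)$ is convex for every $t$ and strictly convex for $t\notin A$. The function $\alpha_0G$ is also convex. For an ordinary control $u$, the set $\{t\in [0,1]\mid \rho(t)\ne 0\}$ is nonempty and relatively open, so it meets $[0,1]\setminus A$ in a set of positive measure. Hence, $J(u)-J(\bar{\nu})>\ell(\rho)$, which is (iii) by \eqref{price}.

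\textit{Step 3: $|\Sigma|>0$.} Let $H=(-\infty,0)$ if $|\Sigma\cap (-\infty,0)|>0$, and let $H=(0,\infty)$ otherwise. For $x^*\in E^*$ and $\eta>0$, consider the chords that satisfy $f(b)-f(a)\ge \eta$ and $\langle x^*,b-a \rangle\ge \eta$, and whose slope lies in $H$ and has absolute value at least $\eta$. They form a compact subset of $U\times U$. Since $E$ is separable, countably many sets of this kind cover all chords with slope in $H$. For one of them, say $Z$, the compact set $\Sigma_0$ of slopes has positive measure. Fix $M>0$ so large that
\begin{equation}
\label{M}
(L(z)-sf(z))F''(r)-MF'(r)\ge 2
\end{equation}
for all $z\in U$, $s\in \mathrm{co}\,\Sigma_0$, and $r\in [0,\max f]$. There are arbitrarily small $\tau\in (0,1]$ for which some interval $[\alpha_0,\alpha_0+M\tau]$ has its endpoints in $\Sigma_0$ and meets $\Sigma_0$ in a set of positive measure. For such an interval, put $A=\{t\in [0,\tau]\mid \alpha(t)\in \Sigma_0\}$. The measurable selection theorem provides chords $(a(t),b(t))\in Z$ with slope $\alpha(t)$ for $t\in A$. On $[0,\tau]$ every $R_\nu$ takes its values in $[0,\max f]$, where $\Psi_{rr}\ge 2$ by \eqref{M}.

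Let $u$ be an ordinary control. If $H=(-\infty,0)$, then $\alpha(\tau)G$ is convex, and \eqref{rep} gives $J(u)-J(\bar{\nu})\ge \ell(\rho)+\int_0^\tau\rho^2dt>\ell(\rho)$. This is (iii).

If $H=(0,\infty)$, then $\alpha(\tau)G$ is concave, and the budget constraint is needed to control it. There is a constant $K\ge 1$, independent of $\tau$, $\alpha_0$, and $u$, such that
\begin{gather*}
J(u)-J(\bar{\nu})\ge \ell(\rho)+\int_0^\tau\rho^2dt-K\rho(\tau)^2, \\
\rho(\tau)^2\le K\left( \ell(\rho)^2+\tau\int_0^\tau\rho^2dt \right), \qquad |\ell(\rho)|\le K\tau.
\end{gather*}
The first inequality is Taylor's formula for \eqref{rep}. The second follows by solving \eqref{ell} for $\rho(\tau)$, using $\alpha(\tau)F(\bar{R}(\tau))\ge \eta F(\max f)$ and the Cauchy--Schwarz inequality. The third follows from $|\rho|\le \tau\max f$. Choose $\tau<K^{-3}$. If $P(u)\le P(\bar{\nu})$, then $\ell(\rho)\ge 0$ by \eqref{price}, and so
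$$
J(u)-J(\bar{\nu})\ge (1-K^3\tau)\ell(\rho)+(1-K^2\tau)\int_0^\tau\rho^2dt>0.
$$
This proves (ii).
\end{proof}

\begin{proof}[Proof of necessity in Propositions \ref{main1} and \ref{main2}]
Suppose that condition (iv) of Proposition \ref{main1} fails, and apply Lemma \ref{counter}. Under the budget constraint with $w=P(\bar{\nu})$, admissible arcs exist, the infimum of $J$ is $J(\bar{\nu})$, and it is not attained. Thus, conditions (i) and (ii) of Proposition \ref{main1} fail. Taking $h(t,z)=\langle p(t),z \rangle$ and $\mu=\bar{\nu}$ shows that the Lyapunov property fails too.

If condition (iii) of Proposition \ref{main2} fails, then by Lemma \ref{counter}(i) and (iii), the infimum of $J+P$ over the ordinary controls is not attained. Hence, conditions (i) and (ii) of Proposition \ref{main2} fail.
\end{proof}

\begin{rem}
The criteria are not an artifact of time-dependent menus: condition (i) in each proposition may be restricted to environments with $\Gamma\equiv U$. Indeed, let $\Gamma$, $p$, and $x^*$ be as in the proof of Lemma \ref{counter}, and let $d$ be a compatible metric on $U$ for which $L$, $f$, and $x^*$ are Lipschitz. Put $\pi(t,z)=F(t\min f)d(z,\Gamma(t))$. In Proposition \ref{main1}, the menu can be replaced by the additional constraint $I_\pi\le 0$. As for Proposition \ref{main2}, given a measurable $u:\Omega\to U$, let $\tilde{u}(t)$ be a measurably chosen point of $\Gamma(t)$ nearest to $u(t)$. Since $|F(R_u(t))-F(R_{\tilde{u}}(t))|\le |F'(t\min f)|\int_0^t|f(u)-f(\tilde{u})|ds$, Fubini's theorem gives $|(J+P)(u)-(J+P)(\tilde{u})|\le KI_\pi(u)$ with $K$ independent of $u$. Hence, there is no optimal arc for $h_0(t,z)=\langle p(t),z \rangle+K\pi(t,z)$ and the full menu $U$.
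\end{rem}

\section{Several Recursive Functionals}
\subsection{An Averaging Identity}
Consider agents $i=1,\dots,n$ with preferences $\{L_i,f_i,F_i\}$ on the same set $U$, and let $J_i$ be their functionals. For example, $U$ may be the finite set of assignments of some indivisible goods, so that a relaxed control is a fractional assignment. When every $f_i$ is constant, the theorem of \cite{dww51} replaces a relaxed control by an ordinary one without changing anyone's cost. In the recursive case, Proposition \ref{main1} serves one agent at a time, and the Lyapunov property is not stable under addition.

\begin{exmp}
\label{sum}
Let $U=\{(1,0,0)\}\cup (\{2\}\times K_3\times K_3)\subset \R^3$. For $z=(z_0,z_1,z_2)$ and $i=1,2$, let $f_i(z)=z_0$, $L_i(z)=z_i$, and $F_i(r)=e^{-r}$. Each agent satisfies \eqref{D} and has the null set of slopes $K_3$, so $J_1$ and $J_2$ have the Lyapunov property. The sum $J_1+J_2$ is the recursive functional with cost $L_1+L_2$. Its set of slopes is $[2,4]$, so it lacks the Lyapunov property.
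\end{exmp}

This cannot happen when $U$ is countable. The difficulty is to find variations that are concave for all agents at once, since moving mass between two given velocities may have a negative second variation for one agent and a positive one for another. We show that a particular average over all pairs of velocities works for everyone.

Let $U$ be countable. For a preference normalized by \eqref{norm}, a probability measure $\pi=\sum_a\pi_a\delta_a$ on $U$, and $a,b\in U$, put
$$
k^\pi(a,b)=L_\pi(f(b)-f(a))^2-f_\pi(f(b)-f(a))(L(b)-L(a))
$$
where $\varphi_\pi=\int_U\varphi\,d\pi$.

\begin{lem}
\label{trace}
Under \eqref{D}, we have $\sum_{a,b\in U}\pi_a\pi_bk^\pi(a,b)<0$, unless $f$ is constant on the atoms of $\pi$ or $L$ vanishes on the atoms of $\pi$.
\end{lem}

\begin{proof}
We have
$$
\sum_{a,b}\pi_a\pi_bk^\pi(a,b)=-\sum_{a,b}\pi_a\pi_bf(a)f(b)(f(b)-f(a))(v(b)-v(a))
$$
because both sides expand to $2L_\pi(f^2)_\pi-2f_\pi(fL)_\pi$. By \eqref{D}, each term of the last sum is nonnegative. If all terms vanish, then $v(a)=v(b)=0$ for any two atoms with $f(a)\ne f(b)$. Unless $f$ is constant on the atoms, every atom belongs to such a pair.
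\end{proof}

\subsection{Simultaneous Purification}
Our last main result shows that on countable velocity sets, decreasing marginal impatience is all that a group of agents needs.

\begin{prop}
\label{main3}
Let $U$ be countable and let each $\{L_i,f_i,F_i\}$ satisfy Assumption \ref{pref}. Then the following conditions are equivalent.
\begin{enumerate}[\rm (i)]
\item Every agent satisfies \eqref{D}.
\item For all $\Gamma$, $h$, and $\mu\in \Y(\Gamma)$, there is an ordinary control $u\in \Y(\Gamma)$ such that $I_h(u)=I_h(\mu)$ and $J_i(u)\le J_i(\mu)$ for $i=1,\dots,n$.
\item For every continuous $W:\R^n\to \R$ that is nondecreasing in each variable, \eqref{P} with $W(J_1,\dots,J_n)$ in place of $J$ has an optimal arc in every environment.
\end{enumerate}
\end{prop}

\begin{proof}
Each of (ii) and (iii) implies (i) by Proposition \ref{main1}. Assume (i) and normalize each agent by \eqref{norm}. It suffices to verify the hypothesis of Lemma \ref{pure}. Indeed, that lemma gives (ii), and it gives (iii) when it is applied to a minimizer $\mu$ of $W(J_1,\dots,J_n)+\Phi$ on $\{\nu\in \Y(\Gamma)\mid I_h(\nu)\in C\}$.

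Let $\nu\in \Y(\Gamma)$ be nonordinary. We attach the index $i$ to the objects associated with agent $i$, and put
$$
K_{i,a,b}(t)=F_i''(R_{i,\nu}(t))k_i^{\nu_t}(a,b).
$$
Choose $t_0>0$ such that $\pi=\nu_{t_0}$ is not a Dirac measure and $t_0$ is a Lebesgue point of each of the countably many locally bounded functions $K_{i,a,b}$ and $t\mapsto \nu_t(\{a\})$. Call agent $i$ \textit{degenerate} if $f_i$ is constant or $L_i$ vanishes on the atoms of $\pi$. The series in Lemma \ref{trace} converges absolutely. Hence, there is a finite set $B$ of at least two atoms of $\pi$ such that
\begin{equation}
\label{neg}
\sum_{a,b\in B}\pi_a\pi_bK_{i,a,b}(t_0)<0 \quad\text{for every nondegenerate $i$}.
\end{equation}
The set $A=\{t\le t_0+1\mid \nu_t(\{a\})>\pi_a/2 \text{ for every $a\in B$}\}$ has density one at $t_0$. For $a,b\in B$ and $\rho\in \W(A)$, the family $\rho'(\delta_b-\delta_a)$ is a variation at $\nu$. Integrating the first term of \eqref{Q} by parts, we obtain
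\begin{equation}
\label{Qab}
Q_i(\rho'(\delta_b-\delta_a))=\int_\Omega K_{i,a,b}\,\rho^2dt.
\end{equation}

Let $T_k=(t_0+2^{-k},t_0+2^{-k+1})$. For all $k$ beyond some $k_0$, both the first and the last third of $T_k$ meet $A$ in positive measure. Thus, $\W(A\cap T_k)$ contains a function with values in $[0,1]$ that equals $1$ on the middle third. Rescaling it yields $\rho_k\in \W(A\cap T_k)$ with $\int_\Omega\rho_k^2dt=1$ and $\rho_k^2\le 3\cdot 2^k$. Since $t_0$ is a Lebesgue point,
\begin{equation}
\label{leb}
\lim_{k\to \infty}\int_\Omega K_{i,a,b}\,\rho_k^2dt=K_{i,a,b}(t_0).
\end{equation}
For $j\in \N$ and $a\ne b$ in $B$, choose pairwise distinct indices $k(j,a,b)\ge k_0+j$, and set
$$
\sigma^j=\sum_{a,b\in B,\ a\ne b}\sqrt{\pi_a\pi_b}\,\rho_{k(j,a,b)}'(\delta_b-\delta_a).
$$
These variations are nonzero and have disjoint supports in time. By property (c) in Subsection \ref{suff}, \eqref{Qab}, and \eqref{leb}, the numbers $Q_i(\sigma^j)$ converge to the sum in \eqref{neg} as $j\to \infty$. So there is $j_0$ such that $Q_i(\sigma^j)<0$ for all $j\ge j_0$ and all nondegenerate $i$.

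Let $\sigma=\sum_{j\ge j_0}c_j\sigma^j$ be a nonzero finite linear combination. For nondegenerate $i$, we have $Q_i(\sigma)=\sum_jc_j^2Q_i(\sigma^j)<0$ by (c), so $\sigma$ is concave for $J_i$ by (b). For degenerate $i$, we have $(f_i)_\sigma=0$ or $(L_i)_\sigma=0$ because $\sigma$ moves mass only within $B$, so $\sigma$ is concave for $J_i$ by (a). Therefore, the span of $\{\sigma^j\}_{j\ge j_0}$ is the space required in Lemma \ref{pure}.
\end{proof}

Taking $g=h_0=0$ and letting $W$ be a positively weighted sum or the maximum, we obtain Pareto optimal and minimax allocations of indivisible goods over an infinite horizon, under any finite number of integral constraints. By Example \ref{sum}, conditions (ii) and (iii) can fail for uncountable $U$ even if every agent has the Lyapunov property.

\end{document}
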